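\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Score traps and the sharpness of parametric variance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ley and Swan complemented the Cram\'er-Rao inequality with an upper variance
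bound that is also attained at the score. Their bound requires one real
observation, one parameter and a monotone score. We study $n$ independent
observations and any number of parameters, and allow arbitrary matrix weights.
Our models have a positive continuous density, real-analytic scores and finite
nonsingular Fisher information. Let $\kappa_n\ge1$ be the infimum, over all
weighted Poincar\'e inequalities, of the worst factor by which the variance of a
linear combination of scores is overestimated. We prove that $\kappa_n>1$ for
every $n$ if some such combination has a strict local minimum with nonnegative
value. For univariate data this happens in every model with three or more
parameters. On a compact interval or a closed connected analytic manifold,
nevertheless, $\kappa_n\le1+n^{-cn}$ for large $n$, and $\kappa_n=1$ for large
$n$ if the local minimum values of the normalized scores are uniformly negative.
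We find the exact exponent for several families. For the exponential family on
$[0,1]$ generated by the polynomials of degree at most $k$, with $k\ge2$, we
obtain $\kappa_n-1=n^{-n/(k-1)+o(n)}$. On $\R^d$, under moment and growth
conditions, $\kappa_n\to1$ faster than any power of $n$, but the convergence can
be merely exponential.
\end{abstract}

\noindent\emph{AMS subject classifications}: Primary 60E15; Secondary 62B10, 52A20

\noindent\emph{Keywords}: Chernoff inequality; Cram\'er-Rao inequality; score
function; Steinitz lemma; weighted Poincar\'e inequality.

\section{Introduction}

Let $g(\cdot;\theta)$ be a one-parameter family of densities on an interval, let
$X\sim g=g(\cdot;\theta_0)$, and write $\varphi$ for the score at $\theta_0$. The
parametric Stein operators of Ley and Swan \cite{LS} trade a derivative in
$\theta$ for a derivative in $x$ by means of the function
$\tilde f(x)=g(x)^{-1}\int_{-\infty}^x\varphi g$. Under suitable boundary
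conditions they lead to
\begin{equation}\label{eq:LS}
\frac{(\E[h'(X)\tilde f(X)])^2}{\E[\varphi(X)^2]}\le\Var[h(X)]\le
\E\left[\frac{\tilde f(X)}{-\varphi'(X)}\,h'(X)^2\right],
\end{equation}
where the upper bound requires $\varphi$ to be strictly monotone
\cite[Theorem 3.1]{LS}. Both inequalities are equalities at $h=\varphi$. The one
on the left is the Cram\'er-Rao inequality, which keeps this property for any
number of parameters and observations. We ask how far the one on the right can
follow it.

The upper bound in \eqref{eq:LS} belongs to a line of work begun by Chernoff
\cite{Chernoff}, Cacoullos \cite{Cacoullos} and Klaassen \cite{Klaassen}. On the
line, weights attained at a prescribed monotone function are now well understood
\cite{ERS,GS}. In higher dimensions, sharp bounds are known for particular kinds
of parameter. The Brascamp-Lieb inequality \cite{BL} is attained by the location
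scores of a strictly log-concave density, and a recent variant \cite{Kolesnikov}
by the scale score. Fathi's Stein kernel \cite{Fathi} is a weight attained by the
affine functions, which are the scores of a natural exponential family; see also
\cite{CTZ}. We know of no corresponding result for a general model.

Now take a sample $\bX=(X_1,\dots,X_n)$ from a model with $k$ parameters, and
consider all inequalities of the form
\begin{equation}\label{eq:W}
\Var[h(\bX)]\le\cE_W(h):=\E\langle W(\bX)\nabla h(\bX),\nabla h(\bX)\rangle .
\end{equation}
Each overestimates the variances of the scores by some worst factor, and we
denote the infimum of these factors by $\kappa_n$. With one observation,
monotonicity matters. For a standard Gaussian, $x^2$ and $x|x|$ have the same
squared derivative but variances $2$ and $3$, so every weight loses a factor of at
least $3/2$ on the scale score. Tensorization keeps this loss. Weights that couple
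the observations can remove it: for a standard Gaussian sample of size $n\ge2$,
\begin{equation}\label{eq:gauss}
\Var[h(\bX)]\le\frac12\E|\nabla h|^2+\frac1{2(n-1)}\sum_{i<j}
\E\left[(X_i\partial_jh-X_j\partial_ih)^2\right],
\end{equation}
with equality on the span of $\sum X_i$ and $\sum X_i^2$. Indeed, Laguerre
polynomials and spherical harmonics diagonalize the right-hand side, with
eigenvalues $j+\frac l2+\frac{l(l+n-2)}{2(n-1)}$ for integers $j,l\ge0$. Thus two
observations suffice for Gaussian location and scale together. We shall see that
no sample size suffices once skewness, the third parameter treated in \cite{LS},
is added.

\begin{remark}
Equality in \eqref{eq:W} at all scores means that the scores are slowest modes of
the reversible diffusion with Dirichlet form $\cE_W$. Optimizing a spectral gap
over weights is dual to maximizing the variance of a Lipschitz map; see
\cite{SBXD,GHW} for graphs and \cite{Nayatani} for manifolds. Our lower bounds use
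the easy direction of this duality.
\end{remark}

In this paper we work with positive continuous densities, real-analytic scores
and nonsingular Fisher information. We identify (Section \ref{sec:traps}) an
obstruction, called a \emph{trap}, that can be read off from the scores of a single
observation and forces $\kappa_n>1$ for all $n$. Every univariate model with at
least three parameters has one. We then show (Section \ref{sec:compact}) that on
compact sample spaces a trap costs $n^{-\Theta(n)}$, while models that avoid traps
by a positive margin have $\kappa_n=1$ for all large $n$. For polynomial,
trigonometric and one-parameter Morse models we determine the constant in the
exponent. The space $\R^d$ is treated in Section \ref{sec:euclid}. The theorems
are proved in Section \ref{sec:proofs}.

\section{Traps and lower bounds}\label{sec:traps}

Throughout, the sample space $M$ is an interval, $\R^d$, or a closed (compact,
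without boundary) connected real-analytic manifold. Its dimension is $d\ge1$. We
fix a parameter value $\theta_0\in\R^k$ and make the following standing
assumptions.
\begin{enumerate}
\item[(i)] The density $g=g(\cdot;\theta_0)$ is positive and continuous on $M$.
\item[(ii)] The map $\varphi=\nabla_\theta\log g(\cdot;\theta)|_{\theta_0}:M\to\R^k$
is real-analytic, also at any endpoint that belongs to $M$.
\item[(iii)] For $X\sim g$, the vector $\varphi(X)$ is centred and has a finite
invertible covariance matrix.
\end{enumerate}
After a linear change of parameter this matrix is the identity. A \emph{score} is
a function $\psi=a\cdot\varphi$ with $a\in\R^k$, and it is \emph{normalized} if
$|a|=1$. For $\bx\in M^n$ we put $\Phi(\bx)=\sum_i\varphi(x_i)$, and $\bX$ has
independent coordinates with density $g$. The letters $c,C$ denote positive
constants that depend on the model but not on $n$.

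\begin{definition}
A \emph{weight} is a measurable field $W$ of positive semidefinite matrices on
$M^n$ such that \eqref{eq:W} holds for every square-integrable $h\in C^1(M^n)$. The
\emph{optimal loss} is
\[
\kappa_n=\inf_W\ \sup_{a\ne0}\ \frac{\cE_W(a\cdot\Phi)}{\Var[a\cdot\Phi(\bX)]}\ \ge1 .
\]
\end{definition}

Our lower bounds apply to all weights. Our upper bounds use only locally bounded
ones.

\begin{definition}
A \emph{well} of a score $\psi$ at level $t$ is a connected component $B$ of
$\{\psi<t\}$. Its \emph{floor} is $\inf_B\psi$. A \emph{trap} is a well of a nonzero
score whose floor is nonnegative.
\end{definition}

A strict local minimum with nonnegative value lies at the floor of a trap. For
$d=1$, analyticity makes every local minimum of a nonzero score strict.

\begin{theorem}[Lower bound]\label{th:lower}
Suppose that a normalized score $\psi$ has a trap $B$ with floor $\psi_0$ and level
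$\psi_0+2b$. Then, for every $n\ge1$,
\begin{equation}\label{eq:lower}
\kappa_n\ge1+\frac{b^2}{n}\,\Pp(\psi(X)<0)\,
\Pp\big(X\in B,\ \psi(X)\le\psi_0+b/n\big)^n>1 .
\end{equation}
If the floor is attained at a point of $B$ interior to $M$, then
$\kappa_n\ge1+(c/n)^{dn/2}$.
\end{theorem}

\subsection{Univariate models with several parameters}

\begin{corollary}[Three parameters]\label{cor:three}
Let $M$ be an interval or a circle. If $k\ge3$, then there is a trap and
$\kappa_n\ge1+(c/n)^{n/2}$ for every $n$. If $M$ is an interval that contains one of
its endpoints, there is a trap as soon as $k\ge2$.
\end{corollary}

\begin{proof}
Three linearly independent analytic functions have a nonzero Wronskian at some
interior point $z$. Hence some score satisfies $\psi(z)=1$, $\psi'(z)=0$ and
$\psi''(z)=1$. For the second claim, take a nonzero score $\psi$ that vanishes at
the endpoint. One of $\pm\psi$ has a local minimum there.
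\end{proof}

\subsection{Location, scale and skewness models}\label{sec:sas}

Take the standard Gaussian density with its location, scale and sinh-arcsinh
skewness parameters \cite{JP}. The three scores, computed in \cite{LS}, are
\begin{equation}\label{eq:sas}
x,\qquad1-x^2,\qquad-x^3/\sqrt{1+x^2}.
\end{equation}
They are linearly independent. By Corollary \ref{cor:three}, no inequality
\eqref{eq:W} is attained by all three, whatever the sample size.

A single parameter may already produce a trap. The Cauchy location score
$2x/(1+x^2)$ has the well $(1,\infty)$, whose floor is $0$. Hence $\kappa_n>1$ for
all $n$ in the Cauchy location model on $\R$.

\section{Variance bounds}

We now construct weights that come close to these lower bounds.

\subsection{The compact case}\label{sec:compact}

Let $M$ be compact, and let $\omega$ be the supremum of the floors of all wells of
all normalized scores. Every floor is now a local minimum value. A trap forces
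$\omega\ge0$, and in the absence of traps $\omega\le0$.

\begin{theorem}[Compact sample spaces]\label{th:main}
Let $M$ be compact. For all sufficiently large $n$ the following hold.
\begin{itemize}
\item[(1)] $\kappa_n\le1+n^{-cn}$.
\item[(2)] If $\omega<0$, then $\kappa_n=1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:dich}
Let $M$ be compact. If there is a trap, then $n^{-Cn}\le\kappa_n-1\le n^{-cn}$ for
large $n$. If $k=1$, or if $M$ is an interval, or if $M$ is a circle and $k\ne2$,
then $\kappa_n=1$ for all large $n$ if and only if there is no trap.
\end{corollary}

\begin{proof}
The floor of a trap is attained and $\psi$ is Lipschitz, so the first claim follows
from \eqref{eq:lower} and Theorem \ref{th:main}. For $k=1$ the functions
$\pm\varphi$ have finitely many local minimum values, so the absence of traps gives
$\omega<0$. In the remaining cases Corollary \ref{cor:three} provides a trap.
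\end{proof}

Take $g$ uniform on $[-1,1]$ and $\varphi\propto x^2-\frac13$. Comparison with
$x|x|$ gives $\kappa_1\ge9/4$. Yet $\omega<0$, so $\kappa_n=1$ for large $n$.

More generally, $\omega<0$ whenever every local minimum of every score is global.
This covers the full von Mises-Fisher and Bingham exponential families on spheres,
at every value of the natural parameter, since their scores are linear or quadratic
forms up to constants. We also have $\omega<0$ when all sets $\{\psi<t\}$ are
connected. This is Banchoff's two-piece property from the theory of tight
immersions, see \cite{Kuiper}. The count of derivatives in Corollary
\ref{cor:three} is analogous to the one behind Kuiper's codimension bound in that
theory.

\begin{remark}
Part (2) of Theorem \ref{th:main} gives, for each fixed large $n$, weights with loss
arbitrarily close to $1$. We do not prove that the infimum is attained. When
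$\omega=0$ and there is no trap, we obtain only part (1).
\end{remark}

For several classes of models, \eqref{eq:lower} has the correct exponent. Zeros are
counted with multiplicity.

\begin{theorem}[Exact exponents]\label{th:exact}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $M$ is a compact interval, $k\ge2$, and the derivative of every nonzero
score has at most $k-1$ zeros. Put $\lambda=1/(k-1)$.
\item[(b)] $M$ is a circle, $k\ge3$, and the derivative of every nonzero score has
at most $k$ zeros. Put $\lambda=1/(k-2)$.
\item[(c)] $M$ is a closed manifold, $k=1$, all critical points of $\varphi$ are
nondegenerate, and there is a trap. Put $\lambda=d/2$.
\end{itemize}
Then, for all large $n$,
\[
c^n\,n^{-\lambda n}\le\kappa_n-1\le(\log n)^{Cn}\,n^{-\lambda n}.
\]
In particular $\kappa_n-1=n^{-\lambda n+o(n)}$.
\end{theorem}

Case (a) contains Neyman's smooth model
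$g(x;\theta)\propto\exp(\theta_1x+\dots+\theta_kx^k)$ on $[0,1]$. Taking $k=2$, we see
that truncating the Gaussian location-scale family to a fixed compact interval turns
the exact bound \eqref{eq:gauss} into an optimal loss of $1+n^{-n+o(n)}$. Case (b)
contains the generalized von Mises densities
$g(x;\theta)\propto\exp\sum_{j\le p}(\theta_j\cos jx+\theta_j'\sin jx)$ with $p\ge2$,
for which $\lambda=1/(2p-2)$.

\subsection{The Euclidean case}\label{sec:euclid}

\begin{theorem}[Unbounded sample spaces]\label{th:euclid}
Let $M=\R^d$. Suppose that $X$ has moments of all orders and that $d\varphi$ has
polynomial growth. Put $R(x)=\max_{|y|\le|x|}|\varphi(y)|$. Then, for large $n$,
\begin{equation}\label{eq:euclid}
\kappa_n\le1+Cn\left(e^{-cn}+n\,\Pp(R(X)>cn)\right)^{1/2}.
\end{equation}
For the standard Gaussian density on $\R$ and $\varphi\propto x^2(2+\sin x)-2$, one
has $e^{-Cn}\le\kappa_n-1\le e^{-cn}$ for large $n$.
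\end{theorem}

The right-hand side of \eqref{eq:euclid} tends to $1$ faster than any power of $n$.
The example, which is the score of an exponential tilt, shows that compactness
cannot be dropped from Theorem \ref{th:main}(1). For the Gaussian
location-scale-skewness model \eqref{eq:sas} we obtain, for large $n$,
\[
1+(c/n)^{n/2}\le\kappa_n\le1+e^{-cn}.
\]
We have not determined the exact rate in this model.

\section{Proofs}\label{sec:proofs}

The lower bounds come from reflecting a score inside a trap. For the upper bounds we
join samples to a fixed base point by paths along which $\Phi$ moves straight to
$0$. The main step (Lemma \ref{lem:grow}) shows that our construction of such a path
can stop only if almost every observation lies near the floor of a well of one common
score.

\subsection{Reflection}

\begin{lemma}\label{lem:reflect}
Let $\Psi=a\cdot\Phi$ with $|a|=1$. Let $O$ be open in $M^n$, with $\Psi\ge0$ on $O$
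and $\Psi\ge t$ on its relative boundary $\partial O$. Then, for every $b>0$,
\[
\kappa_n\ge1+\frac{b^2}n\,\Pp(\bX\notin O)\,\Pp(\bX\in O,\ \Psi(\bX)\le t-b).
\]
\end{lemma}

\begin{proof}
Let $F(s)$ equal $0$ for $s\le0$, $s^2/b$ on $[0,b]$, and $2s-b$ for $s\ge b$. The
function $F(t-\Psi)$ and its gradient vanish on $\partial O$, so
$u=F(t-\Psi)\mathbb I_O$ is $C^1$. It is also bounded. Since $0\le F'\le2$, the
gradient of $\Psi+u$ is $\nabla\Psi$ times a number in $[-1,1]$. For any weight,
therefore,
\[
\cE_W(\Psi)\ge\cE_W(\Psi+u)\ge\Var[\Psi+u]=n+2\E[\Psi u]+\Var[u].
\]
Here $\Psi u\ge0$, and $\Var[u]\ge\Pp(\bX\notin O)\E[u^2]$ by the Cauchy-Schwarz
inequality. Finally, $u\ge b$ on $O\cap\{\Psi\le t-b\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $O=B^n$ and $t=n\psi_0+2b$. At a point of $\partial O$, all coordinates satisfy
$\psi\ge\psi_0$ and one satisfies $\psi=\psi_0+2b$. Thus Lemma \ref{lem:reflect}
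applies and gives \eqref{eq:lower}. If the floor is attained at an interior point,
then $B\cap\{\psi\le\psi_0+b/n\}$ contains a ball of radius $c/\sqrt n$, which gives
the last claim.
\end{proof}

\subsection{From paths to weights}

From now on, either $M$ is compact or the assumptions of Theorem \ref{th:euclid}
hold. A closed manifold is regarded as analytically embedded in a Euclidean space.
Let $D(\bx,\by)$ be the infimum of the Euclidean length of $\Phi\circ\gamma$ over
Lipschitz paths $\gamma$ from $\bx$ to $\by$ in $M^n$. It satisfies the triangle
inequality, and $D(\bx,\by)\ge|\Phi(\bx)-\Phi(\by)|$. The next lemma is a continuous
form of the path method \cite{DS}. Its Cauchy-Schwarz step is the one used in
\cite{Chen,LS}.

\begin{lemma}\label{lem:path}
For every $\bx_*\in M^n$, we have
$\kappa_n\le1+n^{-1}\E\left[D(\bX,\bx_*)^2-|\Phi(\bX)|^2\right]$.
\end{lemma}

\begin{proof}
Here $n$ is fixed. Let $D_\epsilon(\bx)$ be the distance from $\bx_*$ to $\bx$ in the
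Riemannian metric $|d\Phi|^2+\epsilon^2|d\bx|^2$. It has at most polynomial growth
and decreases to $D(\bx,\bx_*)$ as $\epsilon\downarrow0$. Choose measurably a
constant-speed minimizing path $\gamma_\bx:[0,1]\to M^n$ from $\bx_*$ to $\bx$. Then
\[
\Var[h(\bX)]\le\E\left[(h(\bX)-h(\bx_*))^2\right]\le
Q(h):=\E\int_0^1\big((h\circ\gamma_\bX)'(s)\big)^2ds .
\]
The quadratic form $a\mapsto Q(a\cdot\Phi)-n|a|^2$ is therefore nonnegative. Its
trace, and hence its largest eigenvalue, is at most
$\E[D_\epsilon(\bX)^2-|\Phi(\bX)|^2]$.

It remains to replace $Q$ by a form $\cE_W$. For small $\delta>0$ define a random map
$T_\delta:M^n\to M^n$, independent of $\bX$, as follows. On a cube, let
$T_\delta\bx=(1-\delta)\bx+\delta Z$ with $Z$ uniform in the cube. Otherwise let
$T_\delta\bx$ be the point of $M^n$ nearest to $\bx+\delta Z$, with $Z$ uniform in
the ambient unit ball. Then $T_\delta$ tends uniformly in $C^1$ to the identity. For
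fixed $\delta$, the density of $T_\delta\bx$ is bounded uniformly in $\bx$.
Integrating along $s\mapsto T_{s\delta}\bX$ gives
\[
\E\left[(h(\bX)-h(T_\delta\bX))^2\right]\le
\delta^2\,\E\left[w_\delta(\bX)|\nabla h(\bX)|^2\right].
\]
In the compact case $w_\delta$ can be taken constant and independent of $\delta$. On
$\R^{dn}$ it is the density of $\bX+\delta UZ$ divided by that of $\bX$, with $U$
independent and uniform on $[0,1]$. In both cases $w_\delta$ is locally bounded, and
$\E[w_\delta|d\Phi|^2]$ stays bounded as $\delta\to0$. Consequently
\[
\Var[h(\bX)]\le(1+\delta)\,\E_Z Q(h\circ T_\delta)
+(\delta+\delta^2)\,\E\left[w_\delta|\nabla h|^2\right].
\]
We can write $\E_ZQ(h\circ T_\delta)=\E[\langle\nabla h(Y),V\rangle^2]$, where
$Y=T_\delta\gamma_\bX(U)$ and $|V|\le2D_\epsilon(\bX)/\epsilon$. Given $(\bX,U)$, the
point $Y$ has a uniformly bounded density. So the matrix measure
$\E[VV^{\top};Y\in\cdot\,]$ has a bounded density, and the right-hand side above is
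$\cE_W(h)$ for a locally bounded $W$. By dominated convergence,
$\cE_W(a\cdot\Phi)\to Q(a\cdot\Phi)$ as $\delta\to0$, uniformly for $|a|=1$. Now let
$\epsilon\to0$.
\end{proof}

\subsection{Straight paths}

We use two classical facts.
\begin{itemize}
\item \emph{Steinitz lemma} \cite{GSev}. In a $k$-dimensional normed space, finitely
many vectors of norm at most $r$ with sum zero can be ordered so that all partial
sums have norm at most $kr$.
\item \emph{Shapley-Folkman lemma} \cite{Starr}. For finitely many nonempty sets
$A_i\subset\R^p$, each point of $\sum\conv A_i$ is a sum $\sum\xi_i$ with
$\xi_i\in\conv A_i$ for all $i$ and $\xi_i\in A_i$ for all but at most $p$ indices.
\end{itemize}
We set aside some observations, whose role is to correct the changes in $\Phi$ caused
by moving the others.

\begin{definition}
A \emph{frame} at $\bx\in M^n$ consists of disjoint blocks of indices $I_1,\dots,I_k$
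and $C^2$ curves $\sigma_j:[-1,1]\to M^{I_j}$ with $\sigma_j(0)=\bx_{I_j}$, subject to
the following condition. Put $f_j(s)=\sum_{i\in I_j}\varphi(\sigma_j(s)_i)$. The
vectors $u_j=f_j'(0)$ form a basis of $\R^k$, and
\[
\|f_j''\|\le\tfrac12\ \text{ on }[-1,1],\qquad\text{where}\quad
\Big\|\sum_jt_ju_j\Big\|:=\sum_j|t_j| .
\]
The \emph{volume} of the frame is $|\det(u_1,\dots,u_k)|$.
\end{definition}

The symbol $\|\cdot\|$ always denotes the norm of the frame under discussion. The map
$t\mapsto\sum_j(f_j(t_j)-f_j(0)-t_ju_j)$ is $\frac12$-Lipschitz from the $\ell^1$ norm
to $\|\cdot\|$. By the contraction principle, for $\|v\|\le\frac14$ the equation
\begin{equation}\label{eq:solve}
\sum_j\big(f_j(t_j)-f_j(0)\big)=v
\end{equation}
has a unique solution with $\sum|t_j|\le\frac12$. This solution is Lipschitz in $v$
and vanishes at $v=0$. Fix $\rho=1/(48k)$.

\begin{lemma}\label{lem:move}
Consider a frame at $\bx$, and let $J$ be the set of indices outside its blocks. For
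each $i\in J$, suppose that $x_i$ is joined to a point $y_i$ by a Lipschitz path on
which $\|\varphi-\varphi(x_i)\|\le2\rho$. Put $v_i=\varphi(y_i)-\varphi(x_i)$, and let
$w\in\R^k$ satisfy $\|w-\sum_Jv_i\|\le(k+3)\rho$. Then there is a Lipschitz path
$\gamma$ starting at $\bx$ with
\[
\Phi(\gamma(s))=\Phi(\bx)+sw,\qquad0\le s\le1 .
\]
Its endpoint has coordinates $y_i$ for $i\in J$ and $\sigma_j(t_j)$ on $I_j$, where
$|t_j|\le\frac12$. If $w=\sum_Jv_i$, then all $t_j$ are zero.
\end{lemma}

\begin{proof}
Let $\bar v$ be the mean of the $v_i$. By the Steinitz lemma, order $J$ so that the
partial sums of the $v_i-\bar v$ have norm at most $4k\rho$. Move the coordinates in
$J$ one at a time, in this order, each during a time $1/|J|$. Let $P(s)$ be the
resulting change in $\sum_J\varphi$ at time $s$. The coordinate in motion contributes
at most $2\rho$, and $\|\bar v\|\le2\rho$, so
$\|P(s)-s\sum_Jv_i\|\le(4k+4)\rho$. Hence $\|sw-P(s)\|\le(5k+7)\rho\le\frac14$. At
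time $s$, place the frame coordinates at the solution of \eqref{eq:solve} with
$v=sw-P(s)$.
\end{proof}

By assumption (iii), $0$ is interior to $\conv\varphi(M)$. Put $K=M$ in the compact
case. On $\R^d$, let $K$ be a closed ball about the origin such that $0$ is interior to
$\conv\varphi(K)$. No nonzero score is constant on an open set. So there are distinct
interior points $z_1,\dots,z_k$ of $K$ and tangent vectors $\zeta_j$ such that the
$d\varphi(z_j)\zeta_j$ form a basis. For small disjoint neighbourhoods $V_j$ of the
$z_j$, we have the following two facts.
\begin{itemize}
\item[(F1)] If $\bx$ has $q$ coordinates in each $V_j$, then these form the blocks of a
frame whose curves lie in $K$ and whose norm satisfies $\|v\|\le C_1|v|/q$.
\item[(F2)] For all large $p$, the set $\Phi(K^p)$ contains the ball of radius $cp$
about $0$.
\end{itemize}
For (F1), use the curves $s\mapsto x_i+\vartheta s\zeta_j$ in fixed charts. Then
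$u_j/(q\vartheta)$ is close to $d\varphi(z_j)\zeta_j$, so
$\|v\|\le C|v|/(q\vartheta)$. Also $|f_j''|\le Cq\vartheta^2$, so a small fixed
$\vartheta$ gives a frame. For (F2), fix $q\ge4C_1k\diam\varphi(K)$. By (F1) and
\eqref{eq:solve}, $\Phi(K^{kq})$ contains a closed ball of radius $k\diam\varphi(K)$
about some point $v_0$. By the Shapley-Folkman lemma, each point of
$(p-kq)\conv\varphi(K)$ is within this distance of $\Phi(K^{p-kq})$. Hence
$\Phi(K^p)\supset v_0+(p-kq)\conv\varphi(K)$.

\begin{lemma}\label{lem:base}
There are $\epsilon_0>0$ and, for each large $n$, a point $\bx_*\in K^n$ with
$\Phi(\bx_*)=0$ and the following property. Suppose that $\bx$ has a frame that uses at
most $\epsilon_0n$ indices and whose curves lie in $K$. Suppose also that every $x_i$
is joined to every point of $K$ by a Lipschitz path on which
$\|\varphi-\varphi(x_i)\|\le2\rho$. Then $D(\bx,\bx_*)=|\Phi(\bx)|$.
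\end{lemma}

\begin{proof}
Fix an integer $q_0\ge C_1\diam\varphi(K)/(2\rho)$. Let $\bx_*$ contain
$\lfloor\epsilon_0n\rfloor+1$ disjoint groups of coordinates, each made of $q_0$ copies
of every $z_j$. If $\epsilon_0$ is small, (F2) lets us choose the other coordinates in
$K$ so that $\Phi(\bx_*)=0$.

Let $I$ be the index set of the frame at $\bx$. One of the groups, say $I'$, is disjoint
from $I$. By (F2) again, there is $\by\in K^n$ with $\Phi(\by)=0$ that agrees with $\bx$
on $I$ and with $\bx_*$ on $I'$. Lemma \ref{lem:move} at $\bx$, with $w=-\Phi(\bx)$,
gives $D(\bx,\by)\le|\Phi(\bx)|$. The same lemma at $\bx_*$, with the frame (F1) on $I'$
and $w=0$, gives $D(\bx_*,\by)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:euclid}]
Choose $\epsilon_1>0$ smaller than $\epsilon_0/k$ and than every $\Pp(X\in V_j)$. Outside
an event of probability $Ce^{-cn}$, each $V_j$ contains at least
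$\lfloor\epsilon_1n\rfloor$ observations. Then (F1) gives a frame with
$\|v\|\le C|v|/n$. If also $\max_iR(X_i)\le cn$, with $c$ small, then line segments
satisfy the hypothesis of Lemma \ref{lem:base}. Therefore
\[
\Pp\big(D(\bX,\bx_*)\ne|\Phi(\bX)|\big)\le Ce^{-cn}+n\Pp(R(X)>cn).
\]
Line segments also give $D(\bx,\bx_*)\le C\sum_i(1+|x_i|)^C$, so
$\E[D(\bX,\bx_*)^4]\le Cn^4$. Lemma \ref{lem:path} and the Cauchy-Schwarz inequality
yield \eqref{eq:euclid}.

In the example $R(x)\le C(1+x^2)$, which gives the upper bound. For the lower bound, put
$\psi(x)=x^2(2+\sin x)-2$ and $\Psi(\bx)=\sum_i\psi(x_i)$. For large $n$, choose $L>0$
with $\sin L=-1$ and $10n\le L^2\le11n$, and let $O=(L-\pi,L+\pi)\times\R^{n-1}$. Then
$\Psi\ge(L-\pi)^2-2n\ge0$ on $O$, and $\Psi\ge3(L-\pi)^2-2n\ge\frac52L^2$ on
$\partial O$. The event $\{|X_1-L|\le\frac12,\ \sum_{i\ge2}\psi(X_i)\le n\}$ has
probability at least $e^{-Cn}$, and on it $\Psi\le\frac32L^2$. After normalizing $\psi$,
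Lemma \ref{lem:reflect} concludes the proof.
\end{proof}

\subsection{Enlarging a frame}

In the rest of the paper $M$ is compact. Then $M$ and $\varphi$ are definable in the
o-minimal structure $\R_{\rm an}$. We use the following standard consequences of cell
decomposition, triangulation and trivialization \cite{vdD,vdDM}.
\begin{itemize}
\item[(O1)] For a definable family of sets, there is a definable family of continuous
paths that joins, within each member, any two points of the same connected component.
\item[(O2)] For a definable family of functions on $[0,1]$, there is an integer $q$ such
that each member is $C^2$, monotone and of constant sign on each piece of a subdivision
into at most $q$ open intervals. In particular, continuous definable paths are
rectifiable, so they have Lipschitz parametrizations.
\item[(O3)] Countable definable subsets of $\R$ are finite, and the finite members of a
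definable family have bounded cardinality.
\end{itemize}
We also use the standard sublevel estimate: if $H$ is analytic on $M^p$ and not
identically zero, then there is $\alpha>0$ such that
\begin{equation}\label{eq:sublevel}
\Pp(|H(X_1,\dots,X_p)|\le s)\le Cs^\alpha\qquad(s>0).
\end{equation}

Given a frame, let $U(z)$ be the component of $z$ in
$\{y\in M:\|\varphi(y)-\varphi(z)\|\le\rho\}$. Call $y\in M$ \emph{mobile} if
$y=\sigma(0)$ for a $C^2$ curve $\sigma:[-1,1]\to M$ with
\[
\|(\varphi\circ\sigma)'(0)\|\ge c_1\quad\text{and}\quad
\|(\varphi\circ\sigma)''\|\le1\ \text{ on }[-1,1].
\]
The constant $c_1$ is fixed by the next lemma. It is essential that it does not depend on
the frame, however degenerate the frame may be.

\begin{lemma}\label{lem:mobile}
There is $c_1>0$, depending only on $M$ and $\varphi$, such that the following holds for
every frame. If $B$ is a well of a score (possibly the zero score), $z\in B$ and
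$B\not\subset U(z)$, then $B\cap U(z)$ contains a mobile point.
\end{lemma}

\begin{proof}
Since $B$ is connected, it contains a point $y$ with $\|\varphi(y)-\varphi(z)\|>\rho$.
Join $z$ to $y$ in $B$ by a path $\gamma$ given by (O1) for the family of sets
$\{a\cdot\varphi<t\}$. Stop it when $\|\varphi\circ\gamma-\varphi(z)\|$ first equals
$\rho$. The stopped path lies in $B\cap U(z)$. Let $F_1,\dots,F_k$ be the coordinates of
$(\varphi\circ\gamma-\varphi(z))/\rho$ in the basis of the frame.

These data form one definable family, with parameters $a,t,z,y$ and the basis. By (O2),
the path splits into at most $q$ open pieces, with $q$ independent of the parameters, as
follows. On each piece $\gamma$ is $C^2$. Either $F$ is constant there, or there is an
index $r$ with $|F_r'|=\max_j|F_j'|>0$, and in the parameter $s=F_r$ every
$d^2F_j/ds^2$ is monotone and of constant sign.

The total displacement of $F$ has $\ell^1$ norm $1$. So on some piece $s$ covers an
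interval of length at least $3b$, where $b=1/(3kq)$. There $|dF_j/ds|\le1$, whence
$\int|d^2F_j/ds^2|\,ds\le2$. By monotonicity, $|d^2F_j/ds^2|\le2/b$ at distance at least
$b$ from both ends. Let $s_0$ be the midpoint, and let $\sigma(\tau)$ be the point of the
path with parameter $s=s_0+b\tau/2$. Then $\|(\varphi\circ\sigma)'(0)\|\ge\rho b/2$ and
$\|(\varphi\circ\sigma)''\|\le\rho kb/2\le1$. Take $c_1=\rho b/2$.
\end{proof}

Fix an integer $N$ with $\frac45c_1k^{-2}\sqrt N\ge2(4k)^k$, and set
\[
N_1=N+k+2,\qquad m=\lceil n/\log^4n\rceil,\qquad\eta=2N_1/m .
\]
We take $n$ so large that $\eta<\frac12$ and $kN\le\epsilon_0n$. Call a frame
\emph{large} if $\|\varphi(y)-\varphi(z)\|\le2\rho$ for all $y,z\in M$. Say that a score
$\psi$ \emph{holds} a point $z$ if the well of $\psi$ at level $\psi(z)+\frac12$ that
contains $z$ is different from $M$ and has floor at least $\psi(z)-\eta$. In that case
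$\psi=a\cdot\varphi$ oscillates by at least $\frac12$, so
\begin{equation}\label{eq:a}
|a|\ge1/(2\diam\varphi(M)).
\end{equation}

\begin{lemma}\label{lem:grow}
Suppose that $\bx$ has a frame that is not large and whose blocks have size at most $N$.
Then at least one of the following holds.
\begin{itemize}
\item[(A)] There are $\bx'\in M^n$ and $\tau\in[0,1]$ with
$\Phi(\bx')=(1-\tau)\Phi(\bx)$ and $D(\bx,\bx')\le\tau|\Phi(\bx)|$. The sample $\bx'$
differs from $\bx$ in at most $m+kN$ coordinates. It has a frame with blocks of size at
most $N$ and at least twice the volume of the given one.
\item[(B)] Some score $\psi$ satisfies $\sum_i\psi(x_i)\ge-N_1$ and holds $x_i$ for all but
at most $m+kN$ indices $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J$ be the set of indices outside the frame, and let $S$ be the set of mobile points.
For $i\in J$ put
\[
A_i=\{0\}\cup\big\{\big(\varphi(y)-\varphi(x_i),\ \mathbb I_S(y),\ 1\big):
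y\in U(x_i)\big\}\subset\R^{k+2}.
\]
The three entries record the change in $\Phi$, whether the new position is mobile, and
the fact that a move was made. Consider the convex set $\mathcal A=\sum_J\conv A_i$ and
the open convex set
\[
\mathcal T=\big\{(v,p,q):\ \|v+\tau\Phi(\bx)\|<\rho\text{ for some }\tau\in[0,1],\
p>N_1,\ q<m\big\}.
\]

\emph{Case 1: the two sets meet.} Apply the Shapley-Folkman lemma to a common point, and
replace the at most $k+2$ exceptional summands by $0$. We obtain points $y_i\in U(x_i)$,
of which at least $N$ are mobile and fewer than $m$ differ from $x_i$, such that
\[
\Big\|\sum_J(\varphi(y_i)-\varphi(x_i))+\tau\Phi(\bx)\Big\|\le(k+3)\rho .
\]
By (O1) and (O2), $x_i$ and $y_i$ are joined in $U(x_i)$ by a Lipschitz path. Lemma
\ref{lem:move} with $w=-\tau\Phi(\bx)$ produces $\bx'$. It remains to build its frame.

The old blocks now sit at $\sigma_j(t_j)$ with $|t_j|\le\frac12$. Their velocities
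$w_j=f_j'(t_j)$ satisfy $\|w_j-u_j\|\le\frac14$. Hence, for all real $b_j$,
\begin{equation}\label{eq:compare}
\tfrac34\sum|b_j|\le\Big\|\sum b_jw_j\Big\|\le\tfrac54\sum|b_j|,\qquad
|\det(w_1,\dots,w_k)|\ge(\tfrac34)^k|\det(u_1,\dots,u_k)| .
\end{equation}
Take $N$ of the mobile points $y_i$ with their curves. In one of the $k$ coordinates of
the basis $(u_j)$, the absolute values of the velocities $(\varphi\circ\sigma)'(0)$ add up
to at least $Nc_1/k$. Reverse some of the curves so that the signs in this coordinate
agree, and run all $N$ together, slowed down by the factor $N^{-1/2}$. This gives a new
block, whose contribution $f_0$ to $\Phi$ satisfies
\[
\|f_0''\|\le1,\qquad\|w_0\|\ge c_1\sqrt N/k,\quad\text{where }w_0=f_0'(0).
\]
Write $w_0=\sum b_jw_j$, and choose $r$ with $|b_r|$ maximal. By \eqref{eq:compare} and the
choice of $N$, we have $|b_r|\ge2(4k)^k$. Replace block $r$ by the new block, recentre the
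other curves at the $t_j$, and slow all $k$ curves down by the factor $1/(3k)$. They are
still defined on $[-1,1]$.

The coefficients in $w_r=(w_0-\sum_{j\ne r}b_jw_j)/b_r$ have $\ell^1$ norm at most $k$. By
\eqref{eq:compare}, the norm defined by the new velocities is therefore at most
$3k\cdot k\cdot\frac43\|\cdot\|=4k^2\|\cdot\|$. In this norm the new second derivatives are
at most $4k^2/(3k)^2<\frac12$, so we have a frame. Its volume is at least
$(3k)^{-k}|b_r|(\frac34)^k\ge2$ times the old one. This proves (A).

\emph{Case 2: the two sets are disjoint.} There is a nonzero linear form
$\Lambda(v,p,q)=a\cdot v-\beta p+\nu q$ with
$\sup_{\mathcal T}\Lambda\le\inf_{\mathcal A}\Lambda\le0$. Since the supremum is finite,
$\beta,\nu\ge0$. Put $\delta_i=-\inf_{A_i}\Lambda\ge0$. Writing $\|\cdot\|_*$ for the dual
norm, the separation inequality reads
\[
\sum_J\delta_i+\max\{0,-a\cdot\Phi(\bx)\}+\rho\|a\|_*+\nu m\le\beta N_1 .
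\]
If $\beta=0$, this forces $\Lambda=0$. So we may take $\beta=1$. For $\psi=a\cdot\varphi$ we
get $\sum_i\psi(x_i)\ge-N_1$. We also get $\nu\le N_1/m$, and $\delta_i\le N_1/m$ for all but
at most $m$ indices in $J$. For each index with $\delta_i\le N_1/m$,
\begin{equation}\label{eq:cert}
\psi(y)-\psi(x_i)\ge\mathbb I_S(y)-\eta\qquad\text{for all }y\in U(x_i).
\end{equation}
Let $B_i$ be the well of $\psi$ at level $\psi(x_i)+\frac12$ that contains $x_i$. By
\eqref{eq:cert}, $B_i\cap U(x_i)$ contains no mobile point. Lemma \ref{lem:mobile} then gives
$B_i\subset U(x_i)$. Since the frame is not large, $U(x_i)\ne M$. By \eqref{eq:cert} again,
the floor of $B_i$ is at least $\psi(x_i)-\eta$. Thus $\psi$ holds $x_i$, which proves (B).
\end{proof}

Let $C_0$ be a sufficiently large constant. Define $\Omega_n$ as the set of $\bx\in M^n$ for
which there are a score $\psi=a\cdot\varphi$ and a set $G$ of indices such that
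\begin{equation}\label{eq:Omega}
|G|\ge n-\frac{C_0n}{\log^2n},\qquad\psi\text{ holds }x_i\text{ for all }i\in G,\qquad
\sum_{i\in G}\psi(x_i)\ge-\frac{C_0|a|n}{\log^2n}.
\end{equation}

\begin{proposition}\label{prop:key}
For large $n$ we have $\kappa_n\le1+Cn\big(\Pp(\bX\in\Omega_n)+e^{-cn\log^2n}\big)$. If
moreover $\Omega_n$ is empty, then $\kappa_n=1$.
\end{proposition}

\begin{proof}
Frames with blocks of size at most $N$ have bounded volume. Indeed,
$\|f_j(1)-f_j(0)-u_j\|\le\frac14$, so as in \eqref{eq:compare} the volume is at most
$(\frac43N\diam\varphi(M))^k$.

Next we find an initial frame. Let $H(y_1,\dots,y_k)$ be the sum of
$\det(d\varphi(y_1)\zeta_1,\dots,d\varphi(y_k)\zeta_k)^2$, where each $\zeta_j$ runs through
an orthonormal basis of the tangent space at $y_j$. If $M$ is an interval, multiply $H$ by
the squared distances of each $y_j$ to both endpoints. The function $H$ is analytic and not
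identically zero. Where $H>0$, one of the determinants has absolute value at least
$c\sqrt H$. Take unit-speed geodesics in the corresponding directions, slowed down by a
small constant multiple of $\sqrt H$. By Cramer's rule they form a frame, with blocks of
size one and volume at least $cH^{(k+1)/2}$. In particular, almost every $\bx$ has such a
frame.

Starting from it, apply alternative (A) of Lemma \ref{lem:grow} repeatedly. The volume at
least doubles each time. So after finitely many steps we reach a sample $\bx'$ that has a
large frame or satisfies (B). In the first case, Lemma \ref{lem:base} gives
$D(\bx',\bx_*)=|\Phi(\bx')|$. The steps (A) give
$D(\bx,\bx')\le|\Phi(\bx)|-|\Phi(\bx')|$, and so
\begin{equation}\label{eq:straight}
D(\bx,\bx_*)=|\Phi(\bx)| .
\end{equation}
In the second case $\bx'\in\Omega_n$, by \eqref{eq:a} and the bound $|\psi|\le C|a|$. If
$\Omega_n$ is empty, then \eqref{eq:straight} holds almost everywhere, and Lemma
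\ref{lem:path} gives $\kappa_n=1$.

In general, split the sample into $\lfloor n/k\rfloor$ disjoint $k$-tuples. By
\eqref{eq:sublevel}, outside an event of probability $e^{-cn\log^2n}$ one of them has
$H\ge e^{-\log^2n}$. Start from that tuple. There are then at most $C\log^2n$ steps, and they
change at most $Cn/\log^2n$ coordinates. If the process ends with (B), let $G$ consist of the
unchanged indices at which $\psi$ holds $x_i$. This set satisfies \eqref{eq:Omega}, so the
original sample lies in $\Omega_n$. Hence \eqref{eq:straight} fails with probability at most
$\Pp(\bX\in\Omega_n)+e^{-cn\log^2n}$. Since $D\le Cn$ everywhere, Lemma \ref{lem:path} gives
the claim.
\end{proof}

\subsection{Conclusion in the compact case}

\begin{proof}[Proof of Theorem \ref{th:main}]
(2) If $\psi=a\cdot\varphi$ holds $z$, then $\psi(z)\le\omega|a|+\eta$. By \eqref{eq:a}, this
is at most $\omega|a|/2$ for large $n$. When $\omega<0$, the conditions \eqref{eq:Omega} are
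therefore incompatible. So $\Omega_n$ is empty, and Proposition \ref{prop:key} applies.

(1) The local minimum values of a score form a countable definable set. By (O3), their number
is at most some $q$ independent of the score. Thus, if $\bx\in\Omega_n$, at least $n/2$
coordinates lie in a union of $q$ sets $\{|\hat a\cdot\varphi-t_j|\le C\eta\}$ with
$|\hat a|=1$ and $|t_j|\le C$. After enlarging $C$, we may take $(\hat a,t_1,\dots,t_q)$ in a
fixed $\eta$-net with at most $n^C$ points.

If $k+1$ points $y_0,\dots,y_k$ lie in one of these sets, then
$|\det(\varphi(y_j)-\varphi(y_0))_{1\le j\le k}|\le C\eta$. This determinant is analytic, and
by assumption (iii) it is not identically zero. By \eqref{eq:sublevel}, each of the sets has
probability at most $C\eta^{\alpha/(k+1)}$. A union bound gives
\[
\Pp(\bX\in\Omega_n)\le2^nn^C\big(C\eta^{\alpha/(k+1)}\big)^{n/2}\le n^{-cn},
\]
and Proposition \ref{prop:key} concludes the proof.
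\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
We start with a remark common to the three cases. If $\psi$ holds $x_i$, let $L_i$ be the
component of $\{\psi\le\psi(x_i)\}$ that contains $x_i$. Then $\psi$ oscillates by at most
$\eta$ on $L_i$, and $L_i$ contains a local minimum point of $\psi$.

In case (c), the lower bound is Theorem \ref{th:lower}. By \eqref{eq:a} and the Morse lemma,
$L_i$ lies within distance $C\sqrt\eta$ of one of the finitely many critical points of
$\varphi$. Hence
\[
\Pp(\bX\in\Omega_n)\le2^n(C\eta^{d/2})^{n-C_0n/\log^2n}\le(\log n)^{Cn}n^{-dn/2},
\]
and Proposition \ref{prop:key} gives the upper bound.

We turn to (a) and (b), and put $\ell=1/\lambda$. By Rolle's theorem, a nonzero element of
$\mathcal V=\mathrm{span}(1,\varphi_1,\dots,\varphi_k)$ has at most $k$ zeros. So for each
$z\in M$ there are $e_1,\dots,e_k\in\mathcal V$ with
\[
e_j(y)=(y-z)^j+O(|y-z|^{k+1}).
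\]
They depend continuously on $z$. They are therefore uniformly bounded, and the error term is
uniform. The function $e_k$ has no zero other than $z$. On the circle this forces $k$, and
hence $\ell$, to be even.

\emph{Lower bound.} Let $z$ be the left endpoint in case (a), and any point in case (b). Then
$e_k\ge0$, so there is a real $\beta$ for which $\psi=1+e_\ell-\beta e_k$ has mean zero. This
$\psi$ is a score, and $\psi(y)=1+(y-z)^\ell+O(|y-z|^{\ell+1})$. It has a trap at $z$, and the
probability raised to the power $n$ in \eqref{eq:lower} is at least $cn^{-1/\ell}$.

\emph{Upper bound.} Let $\bx,\psi,G$ satisfy \eqref{eq:Omega}, and put
$r=\eta^{1/\ell}\log n$, which tends to $0$. We claim that, for large $n$, every $L_i$ with
$i\in G$ has length less than $r$.

Suppose instead that $[z,z+r]\subset L_{i_0}$ for some $i_0\in G$. Write
$\psi=\psi(z)+\sum_{j=1}^kb_je_j$ and $\mu=\max_j|b_j|r^j$. Equivalence of norms on the
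polynomials of degree at most $k$ gives
\[
c\mu\le\sup_{0\le s\le r}\Big|\sum_jb_js^j\Big|\le\eta+Cr\mu .
\]
So $\mu\le C\eta$, and $|b_j|\le C\eta r^{-\ell}\le C/\log n$ for $j\le\ell$. The function
$f=\psi(z)+\sum_{j>\ell}b_je_j$ thus satisfies $\sup_M|\psi-f|\le\epsilon_n:=C/\log n$.

Since $\psi$ holds $x_{i_0}$, it takes a value at least $\psi(z)+\frac12$. So $f$ is not
constant, and $z$ is not a global maximum point of $f$. Now $f'$ is the derivative of a
nonzero score and has a zero of order at least $\ell$ at $z$. In case (a) it has no other
zero, so $f$ is monotone on each side of $z$. In case (b) it has at most two other zeros, so
it changes sign at most twice around the circle. In both cases all sublevel sets of $f$ are
connected.

For any $i\in G$, we have $\psi\le\psi(x_i)+2\epsilon_n$ on the connected set
$\{f\le f(x_i)\}$. This set therefore lies in the well at level $\psi(x_i)+\frac12$ that
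contains $x_i$. It also contains a minimum point of $f$. Consequently
\[
\psi(x_i)\le\min_M\psi+2\epsilon_n+\eta\le-c|a|\qquad(i\in G),
\]
where we used \eqref{eq:a} and $\max_{|\hat a|=1}\min_M\hat a\cdot\varphi<0$. This contradicts
\eqref{eq:Omega} and proves the claim.

A nonzero score has at most $k+2$ local minimum points. By the claim, all $x_i$ with $i\in G$
lie within distance $2r$ of a set of at most $k+2$ points of a fixed $r$-net of $M$. Hence
\[
\Pp(\bX\in\Omega_n)\le2^nn^C(Cr)^{n-C_0n/\log^2n}\le(\log n)^{Cn}n^{-n/\ell},
\]
and Proposition \ref{prop:key} completes the proof.
\end{proof}

\end{document}
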